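# A Lower Bound for Newton–Raphson Policy Iteration on Random Markov Games with Discount Factor near One

Claude

*Autonomous unpublished manuscript*

The Newton–Raphson procedure for zero-sum discounted Markov games, and its modification with $m$ evaluation steps, converge when the discount factor $\beta$ is small. We examine them on perfect information games with $N$ states and two deterministic actions per state, whose owners, successors and rewards are uniformly random. For each fixed $\beta$ close enough to 1, with high probability, each of the first $c\log N$ Newton–Raphson policies is wrong in about half of the states, for any starting point chosen in advance. The same holds for the modification started at zero, if $m$ is at least of order $1/(1-\beta)$. On the limiting infinite tree the failure lasts forever. On the same finite games, the Hoffman–Karp procedure for any fixed $\beta$, and the Newton–Raphson procedure for fixed $\beta<1/3$, terminate in $O(\sqrt{\log N})$ iterations with high probability.

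## 1. Introduction and Notation

The Newton–Raphson procedure of *Pollatschek and Avi-Itzhak* [12] improves the strategies of both players at once and then evaluates the new pair. *Ohno and Zdrzałka* [11] replaced the evaluation by $m$ successive approximations. They proved convergence from every starting point under the condition

$$1-3\beta+\beta^{m+1}+\beta^{m+2}>0, \tag{1}$$

which becomes $\beta<1/3$ for the original procedure. Their proof gives a geometric rate that does not depend on the game. They remarked that these conditions appear too strong.

Computational experience supports this impression, and the counterexamples known to us are small games built for the purpose. One may therefore hope that the restriction on $\beta$ can be dropped if convergence, at a rate independent of the size, is required only for most games. We show that this is false for a basic model of sparse random games.

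In Section 3 we study a random game on the infinite binary tree. For $\beta$ near 1 and $m$ at least of order $1/(1-\beta)$, every iterate is nearly independent of the solution and of the earlier iterates. In Section 4 we transfer this to the first $c\log N$ iterations on finite games. In both sections the starting point is independent of the game, and is zero if $m$ is finite. In Section 5 we prove upper bounds which show that these games are easy for the Hoffman–Karp procedure.

The random game $\Gamma_N$ has state space $S=\{1,\dots,N\}$. For $i\in S$ and $k=1,2$ we draw, all independently:

- a sign $s_i=\pm1$, each value having probability $1/2$;
- a successor $j(i,k)$, uniform on $S$;
- a reward $r(i,k)$, uniform on $[-1,1]$.

In state $i$ the action $k$ is chosen by the maximizer $P_1$ if $s_i=1$, and by the minimizer $P_2$ otherwise. Then $P_2$ pays $r(i,k)$ to $P_1$, and the system moves to $j(i,k)$. Rewards are discounted by $\beta$, $0<\beta<1$.

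A *policy* $\pi=(f,g)$ is a pair of pure stationary strategies, that is, a choice of one action in every state. Put

$$(L_\pi v)(i)=r(i,\pi(i))+\beta v(j(i,\pi(i))),\qquad U_gv=\max_fL_{(f,g)}v,\qquad Uv=\min_gU_gv .$$

These operators are monotone and contract the maximum norm $\|\cdot\|$ by the factor $\beta$. The fixed point $v_\beta$ of $U$ is the value of the game (*Shapley* [14]). A policy is *greedy* for $v$ if $L_\pi v=Uv$. The optimal policy $\pi^*$ is the one greedy for $v_\beta$; it is almost surely unique (Lemma 6). We write $M=2/(1-\beta)$.

## 2. Algorithms and Earlier Results

We use the names given in [11]. Each algorithm starts from a vector $v_0$ and, for $n=0,1,\dots$, selects a policy $\pi_{n+1}=(f_{n+1},g_{n+1})$ greedy for $v_n$. Ties are broken by any rule.

**a) Policy Iteration Method**

Algorithm A: $v_{n+1}$ is the fixed point of $U_{g_{n+1}}$.

Algorithm B: $v_{n+1}$ is the fixed point of $L_{\pi_{n+1}}$.

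Algorithm A goes back to *Hoffman and Karp* [8] and always converges. For fixed $\beta$ and games of our form, it needs $O(N\log N)$ iterations in the worst case, by a theorem of *Hansen, Miltersen and Zwick* [7]. For deterministic games with randomly perturbed rewards, *Loff and Skomra* [9, 10] and *Asadi, Chatterjee and Luo* [3] obtained polynomial bounds, uniform in $\beta$, for variants of it.

Algorithm B is the Newton–Raphson procedure. It can cycle, as shown by *Van der Wal* [16] and, for simple stochastic games, by *Condon* [5]. *Winnicki and Srikant* [17] restore convergence by a long lookahead. *Badger, Huang and Petrik* [4] do so by a test on the residual, and refute an earlier repair by line search. In the experiments of [12], [13] and [4], algorithm B was much faster than algorithm A. We know of no earlier lower bound for it on random games.

**b) Modified Policy Iteration Method**

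Algorithm A′: $v_{n+1}=U_{g_{n+1}}^{m+1}v_n$.

Algorithm B′: $v_{n+1}=L_{\pi_{n+1}}^{m+1}v_n$.

Algorithm A′ is due to *Van der Wal* [16]; its convergence from every starting point is proved in [11]. Algorithm B′ is the one to which (1) applies. We regard A and B as the case $m=\infty$.

In Sections 3 and 4 we consider B and B′. We fix $0<\theta\le1$ and assume that

$$\text{either}\quad m=\infty,\qquad\text{or}\quad \frac{\theta}{1-\beta}\le m<\infty\ \text{ and }\ v_0=0. \tag{2}$$

## 3. Algorithms B and B′: the Infinite Tree

The states of the *tree game* are the finite words over $\{1,2\}$. The empty word $o$ is the root, and action $k$ leads from $i$ to its child $ik$. Each node carries three marks, and all marks are independent:

- a fair sign $s_i$;
- a reward $r_i$, uniform on $[-1,1]$ and paid on entering $i$;
- a starting value $z_i=v_0(i)$.

The $z_i$ have a common bounded distribution, which is arbitrary if $m=\infty$. The reward $r_o$ is never paid. The operators act on bounded functions, and $G(i)$ denotes the marked subtree rooted at $i$.

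Put $v_{-1}=v_\beta$ and $\pi_0=\pi^*$, so that $\pi_{n+1}$ is greedy for $v_n$ for all $n\ge-1$. Define

$$q_n(i)=r_i+\beta v_n(i).$$

This is the same function of $G(i)$ at every node; an omitted argument means the root. Since $v_n(i)$ does not involve $r_i$, the variable $q_n(i)$ has a density, and ties have probability zero. We identify an action with the child it leads to. Thus $\pi_{n+1}(i)$ is the child with the larger $q_n$ if $s_i=1$, and the other child if $s_i=-1$.

For $n\ge1$ and $0\le k\le m+1$, let $q_n^k(i)=r_i+\beta(L_{\pi_n}^{m+1-k}v_{n-1})(i)$, so that $q_n^0=q_n$ and $q_n^{m+1}=q_{n-1}$. If $m=\infty$, let $q_n^k=q_n$ for all finite $k$. In both cases

$$q_n^k(i)=r_i+\beta q_n^{k+1}(\pi_n(i)),\qquad k\le m. \tag{3}$$

The first lemma uses the random signs in the manner of the sign-invariant models of linear programming; see *Adler and Megiddo* [1].

LEMMA 1. *Let $n\ge0$, $i_0=o$ and $i_{p+1}=\pi_n(i_p)$, and let $i_1'$ be the child of the root other than $i_1$.*

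*(a) The variables $i_1,r_o,z_o,G(i_1),G(i_1')$ are independent, and the last two are distributed as $G(o)$.*

*(b) For each $k$, the variables $r_{i_0},\dots,r_{i_{k-1}},G(i_k)$ are independent, and $G(i_k)$ is distributed as $G(o)$.*

*(c) Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$. Then $q_{-1}$ is distributed as $\sum_{p\ge0}\beta^p\xi_p$, and $q_n^k$, for $n\ge1$, as $\sum_{p=0}^{n(m+1)-k}\beta^p\xi_p$.*

Proof: Fix $r_o,z_o,G(1),G(2)$. Reversing $s_o$ changes the chosen child. So $i_1$ is uniform on $\{1,2\}$ and independent of these data, which gives (a). Repeating this along the path gives (b). For $q_{-1}$, and for $q_n$ when $m=\infty$, the variable in (c) is the discounted sum of rewards along such a path. For finite $m$, use (a), (3) and induction from $q_0=r_o$. ■

Thus the distribution of a single iterate tells us nothing about convergence, and we must study the dependence between iterates. The *history* $H_n(i)$ is the finite list of the numbers $q_p(i)$ and $q_p^k(i)$ with $p\le n$. By (3) and induction, for $n\ge0$,

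$$H_n(i)\ \text{ is a function of }\ s_i,\ r_i,\ z_i,\ H_{n-1}(i1),\ H_{n-1}(i2),\ H_n(\pi_n(i)). \tag{4}$$

The value $q_n$ of the rejected child is absent from this list, although it helps to decide the next action. If it is unpredictable, then so is the next path, and hence so is $q_{n+1}$. We now make this precise.

Let $x_n(i)$ be the distribution function of $q_n$ evaluated at $q_n(i)$. It is uniform on $[0,1]$. Fix $0<t\le1/100$. Call a value of $H_{n-1}$ *good* if

$$\mathbf P(x_n<t\mid H_{n-1})\ge t^2\quad\text{and}\quad\mathbf P(x_n>1-t\mid H_{n-1})\ge t^2 .$$

We say that stage $n\ge0$ is *unsettled* if $H_{n-1}$ is good with probability at least $3/4$.

In the next two lemmas $n$ is fixed, $\mu$ is the distribution of $H_n$, and $I=\{t\le x_n\le1-t\}$. Further, $i_0=o,i_1,\dots$ is the path of $\pi_{n+1}$, and $X_p=H_n(i_p)$. We prove an inequality of Poincaré type and use it as in the $L^2$ theory of nonreversible Markov chains; compare *Fill* [6].

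LEMMA 2. *Suppose that stage $n$ is unsettled. For every measurable function $\varphi$ of the history with values in $[0,1]$, there is $\kappa\in[0,1]$ such that*

$$\int_I(\varphi-\kappa)^2d\mu\le432\,t^{-4}D(\varphi),\qquad\text{where }\ D(\varphi)=\mathbf E\operatorname{Var}(\varphi(X_1)\mid X_0).$$

Proof: Let $j=\pi_n(o)$ be the previously chosen child and $j'$ the other one. Put $X=H_n(j)$, $Y=H_n(j')$ and $Y^-=H_{n-1}(j')$. By Lemma 1(a), $X$ and $Y$ are independent with distribution $\mu$.

Let $\mathcal B$ be generated by $j,r_o,z_o,X,Y^-$. The sign $s_o$ is that of $x_{n-1}(j)-x_{n-1}(j')$, so it is $\mathcal B$-measurable. By (4), so is $X_0$. By Lemma 1(a), the distribution of $Y$ given $\mathcal B$ is its distribution given $Y^-$.

Let $\rho=\mathbf P(i_1=j\mid\mathcal B)$. If $X\in I$ and $Y^-$ is good, then $\rho\ge t^2$, whatever the sign $s_o$. The variable $Z=\varphi(X_1)-\varphi(X)$ vanishes when $i_1=j$. The Cauchy–Schwarz inequality therefore gives $\operatorname{Var}(Z\mid\mathcal B)\ge\rho\,\mathbf E(Z^2\mid\mathcal B)$. Hence

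$$D(\varphi)\ge\mathbf E\operatorname{Var}(Z\mid\mathcal B)\ge t^2\,\mathbf E\big[(\varphi(X)-\varphi(Y))^2;\ X\in I,\ Y^-\text{ good},\ i_1=j'\big]. \tag{5}$$

Consider the following sets of histories:

$$I_1=I\cap\{x_{n-1}>\tfrac13\},\qquad J_1=\{H_{n-1}\text{ good},\ x_{n-1}<\tfrac13,\ x_n>1-t\},$$

$$I_2=I\cap\{x_{n-1}<\tfrac23\},\qquad J_2=\{H_{n-1}\text{ good},\ x_{n-1}>\tfrac23,\ x_n<t\}.$$

For $a=1,2$ we have $\mu(J_a)\ge(\frac13-\frac14)t^2=t^2/12$. If $X\in I_a$ and $Y\in J_a$, then $q_{n-1}$ and $q_n$ order the two children oppositely, so $i_1=j'$. Let $\kappa_a$ be the mean of $\varphi$ on $J_a$. By (5) and Jensen's inequality,

$$\int_{I_a}(\varphi-\kappa_a)^2d\mu\le d^2,\qquad\text{where }\ d^2=12t^{-4}D(\varphi).$$

Since $\mu(I_1\cap I_2)\ge\frac13-2t\ge\frac14$, the triangle inequality gives $|\kappa_1-\kappa_2|\le4d$. The $L^2$ norm of $\varphi-\kappa_1$ on $I=I_1\cup I_2$ is thus at most $6d$. ■

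Put $K=\lceil1728\,t^{-8}\rceil$, and let $\mathcal F_l$ be generated by $X_0,\dots,X_l$ and $r_{i_0},\dots,r_{i_{l-1}}$.

LEMMA 3. *Suppose that stage $n$ is unsettled. For every $l\ge0$ and $E\in\mathcal F_l$ there is an integer $k$, $1\le k\le K$, such that every event $F$ determined by $G(i_{l+k})$ satisfies*

$$\mathbf P(E\cap F)\ge(\mathbf P(E)-2t)^+\,(\mathbf P(F)-2t)^+-t^2 .$$

Proof: Let $\Lambda(h,\cdot)$ be the distribution of $G(o)$ given $H_n(o)=h$. Given the marks of the root and $H_n(1),H_n(2)$, the subtree $G(a)$ has distribution $\Lambda(H_n(a),\cdot)$ for $a=1,2$. These data determine $i_1$, and by (4) they determine $X_0$. So, given $\mathcal F_1$, the subtree $G(i_1)$ has distribution $\Lambda(X_1,\cdot)$. Applying this inside $G(i_1),G(i_2),\dots$ in turn, we obtain

$$\mathbf P(G(i_p)\in\cdot\mid\mathcal F_p)=\Lambda(X_p,\cdot),\qquad p\ge0. \tag{6}$$

In particular, $X_{p+1}$ is independent of $\mathcal F_p$ given $X_p$. By Lemma 1(b), $(X_p,X_{p+1})$ is distributed as $(X_0,X_1)$, and both marginals are $\mu$.

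Define $\varphi_k$ by $\varphi_k(X_{l+k})=\mathbf P(E\mid X_{l+k})$. The conditional independence gives $\varphi_k(X_1)=\mathbf E(\varphi_{k-1}(X_0)\mid X_1)$. Therefore

$$\int\varphi_{k-1}^2\,d\mu-\int\varphi_k^2\,d\mu=\mathbf E(\varphi_{k-1}(X_0)-\varphi_k(X_1))^2\ge D(\varphi_k).$$

The left sides have sum at most 1, so $D(\varphi_k)\le1/K$ for some $1\le k\le K$. Lemma 2 yields $\kappa\in[0,1]$ with $\int_I|\varphi_k-\kappa|\,d\mu\le t^2/2$. Since $\int\varphi_k\,d\mu=\mathbf P(E)$ and $\mu(I)=1-2t$, we have $\kappa\ge(\mathbf P(E)-2t)^+-t^2/2$.

Let $\psi(X_{l+k})=\mathbf P(F\mid X_{l+k})$. By (6),

$$\mathbf P(E\cap F)=\int\varphi_k\psi\,d\mu\ge\kappa\int_I\psi\,d\mu-\frac{t^2}2\ge\kappa\,(\mathbf P(F)-2t)^+-\frac{t^2}2 .$$

Substituting the bound on $\kappa$ completes the proof. ■

The error $2t$ in Lemma 3 is larger than the probability $t$ of the tails in the definition of a good history. A single application therefore cannot show that the next stage is unsettled. We apply the lemma twice, and reach the tail by adding two smaller deviations.

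Let $\Phi$ be the standard normal distribution function. Define $u,w$ by $1-\Phi(u)=50t$ and $1-\Phi(w)=t/2$. As $t\to0$, both are asymptotic to $\sqrt{2\log(1/t)}$. Hence all sufficiently small $t$ satisfy

$$u\sqrt{1+\theta/9}\ \ge\ w+1. \tag{7}$$

LEMMA 4. *Let $t\le1/100$ satisfy (7). There is $\beta_0<1$, depending only on $t$ and $\theta$, with the following property. If $\beta\ge\beta_0$ and (2) holds, then every stage $n\ge0$ is unsettled, and*

$$|\mathbf P(E\cap\{q_n\le y\})-\mathbf P(E)\,\mathbf P(q_n\le y)|\le7t \tag{8}$$

*for every real $y$ and every event $E$ determined by $H_{n-1}$.*

Proof: Put $\ell=\lfloor\theta/(2(1-\beta))\rfloor$, so that $2\ell\le m$, and take $\beta$ so large that $\ell\ge4K$. Consider the finite or infinite sums $\sum_{p=a}^b\beta^p\xi_p$ with at least $\ell/2$ terms. By the Berry–Esseen theorem, their standardized distribution functions tend to $\Phi$ as $\beta\to1$, uniformly in the argument and in $a,b$. Each further requirement on $\beta$ below will thus be independent of $n$, of $m$ and of the distribution of the $z_i$.

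To show that stage $n$ is unsettled, it suffices to prove

$$\mathbf P(E\cap\{x_n>1-t\})>t^2,\qquad\mathbf P(E\cap\{x_n<t\})>t^2 \tag{9}$$

for all $E$ determined by $H_{n-1}$ with $\mathbf P(E)\ge1/8$. Indeed, each of the two conditional probabilities can then fall below $t^2$ only on an event of probability less than $1/8$.

*Stage 0.* We have $q_{-1}=r_o+V$, where $V=\beta v_\beta(o)$ is independent of $(r_o,z_o)$ and distributed as $\sum_{p\ge1}\beta^p\xi_p$. The density of $V$ is symmetric and log-concave, hence unimodal. For $|h|\le2$, the total variation distance between $V$ and $V+h$ is therefore at most $\mathbf P(|V|\le1)$. This is at most $t^2$ for large $\beta$.

It follows that $|\mathbf P(E\mid r_o,z_o)-\mathbf P(E)|\le t^2$ for every $E$ determined by $H_{-1}=q_{-1}$. As $q_0=r_o+\beta z_o$, we get (8). We also get (9), because $t/8-t^2>t^2$.

Now suppose that stage $n$ is unsettled. Along the path of $\pi_{n+1}$, relation (3) gives

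$$q_{n+1}=\sum_{p<h}\beta^pr_{i_p}+\beta^hq_{n+1}^h(i_h),\qquad h\le m. \tag{10}$$

Let $\sigma^2$ be the variance of $q_{n+1}$. By Lemma 1(c), $3\sigma^2\le1/(1-\beta^2)$, and $\sigma\to\infty$ uniformly as $\beta\to1$. Let $E$ be determined by $H_n$, and take $k$ from Lemma 3 with $l=0$.

*Proof of (8) for $n+1$.* Apply Lemma 3 to $F=\{\beta^kq_{n+1}^k(i_k)\le y\}$ and to its complement. This gives $|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)|\le5t$. By (10), $F$ differs from $\{q_{n+1}\le y\}$ only when $|q_{n+1}-y|\le K$. For large $\beta$ this has probability at most $t$, and (8) follows.

*Proof of (9) for $n+1$.* Let $\mathbf P(E)\ge1/8$. Put $Z_1=\sum_{p=k}^{k+\ell-1}\beta^pr_{i_p}$, and let $\sigma_1^2$ be its variance. The event $F_1=\{Z_1>u\sigma_1\}$ is determined by $G(i_k)$ and belongs to $\mathcal F_{k+\ell}$. By Lemma 1(b) and the normal approximation, $\mathbf P(F_1)\ge42t$ for large $\beta$. Hence

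$$\mathbf P(E\cap F_1)\ge(\tfrac18-2t)\,40t-t^2\ge4t .$$

Apply Lemma 3 again, now to $E\cap F_1$ with $l=k+\ell$. It selects a depth $h$ with $k+\ell<h\le\ell+2K\le3\ell/2$. Put $Z_2=\beta^hq_{n+1}^h(i_h)$, let $\sigma_2^2$ be its variance, and let $F_2=\{Z_2>u\sigma_2\}$. Again $\mathbf P(F_2)\ge42t$, so

$$\mathbf P(E\cap F_1\cap F_2)\ge2t\cdot40t-t^2>t^2 .$$

Apart from $Z_1$ and $Z_2$, the right side of (10) contains at most $2K$ rewards. So on $F_1\cap F_2$,

$$q_{n+1}\ge u(\sigma_1+\sigma_2)-2K. \tag{11}$$

For the same reason, $\sigma_1^2+\sigma_2^2\ge\sigma^2-2K/3$.

Each of $3\sigma_1^2$ and $3\sigma_2^2$ is a sum of powers $\beta^{2p}$, at least $\ell/2$ of which have $p\le2\ell$. Hence, for $a=1,2$,

$$\frac{\sigma_a^2}{\sigma^2}\ge\frac\ell2\,\beta^{4\ell}(1-\beta^2)\ \longrightarrow\ \frac\theta2e^{-2\theta}>\frac\theta{16}\qquad(\beta\to1).$$

For large $\beta$ we conclude that $(\sigma_1+\sigma_2)^2\ge(1+\theta/9)\sigma^2$. We may also assume that $2K\le\sigma$ and $\mathbf P(q_{n+1}>w\sigma)<t$. By (7) and (11), on $F_1\cap F_2$ we have $q_{n+1}\ge w\sigma$, and therefore $x_{n+1}>1-t$.

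This proves the first inequality of (9). The second follows in the same way from the events $\{Z_a<-u\sigma_a\}$. ■

THEOREM 1. *For every $\varepsilon>0$ and $0<\theta\le1$ there is $\beta_0<1$ such that, if $\beta\ge\beta_0$ and (2) holds, then in the tree game*

$$\big|\mathbf P(\pi_n(o)\ne\pi_p(o))-\tfrac12\big|\le\varepsilon\qquad\text{for all }\ 0\le p<n,$$

$$\big|\operatorname{Corr}(v_n(o),v_p(o))\big|\le\varepsilon\qquad\text{for all }\ -1\le p<n\ \text{ with }\ p,n\ne0 .$$

*Here $\pi_0$ is the optimal policy and $v_{-1}$ is the value of the game.*

Proof: Take a small $t$ and apply Lemma 4. For the children $a=1,2$ of the root, let $\Psi_a(y)=\mathbf P(x_{n-1}(a)\le y\mid H_{n-2}(a))$. These two random distribution functions are independent. By (8), $\mathbf E|\Psi_a(y)-y|\le14t$ for each $y\in[0,1]$.

Condition on $s_o,H_{n-2}(1),H_{n-2}(2)$. These data determine $\pi_p(o)$. The conditional probability that $x_{n-1}(2)\le x_{n-1}(1)$ is

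$$\int\Psi_2\,d\Psi_1=\frac12+\int(\Psi_2(y)-y)\,d\Psi_1(y)+\int_0^1(y-\Psi_1(y))\,dy .$$

Its mean distance from $1/2$ is at most $28t$. Since this comparison decides $\pi_n(o)$, the first assertion holds with $28t$ in place of $\varepsilon$.

For the second assertion, standardize $q_p$ and $q_n$. By Lemma 1(c), their fourth moments are at most 3. At a point $(x,y)$, their joint distribution function differs from the product of its marginals by at most $\min(7t,3x^{-4},3y^{-4})$, by (8) and Markov's inequality. The covariance is the integral of this difference (Hoeffding's identity). Thus

$$|\operatorname{Corr}(q_p,q_n)|\le\iint\min(7t,3x^{-4},3y^{-4})\,dx\,dy=8\sqrt{21t}.$$

Passing from $q_p,q_n$ to $\beta v_p(o),\beta v_n(o)$ subtracts $1/3$ from the covariance and from both variances. The variances tend to infinity uniformly as $\beta\to1$, so the new correlation is at most $40\sqrt t$ in absolute value for large $\beta$. It remains to choose $t$ with $40\sqrt t\le\varepsilon$. ■

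## 4. Algorithms B and B′: Finite Games

Near a typical state, $\Gamma_N$ looks like the tree game. This is the idea of the objective method of *Aldous and Steele* [2]. To use it, we must bound the depth on which the $n$-th iterate effectively depends.

A *$d$-variant* of the tree game is any marked tree that agrees with it at all nodes of depth at most $d$, has rewards in $[-1,1]$, and has bounded starting values which vanish if $m<\infty$.

LEMMA 5. *Let $\lambda=\sqrt\beta$. There is $C=C(\beta)$ with the following property. For $n\ge-1$ there are random variables $W_{n,d}$, $d\ge0$, and events $F_{n,d}$, $d\ge1$, such that*

$$\mathbf EW_{n,d}\le C^{|n|}\lambda^d,\qquad\mathbf P(F_{n,d})\le2C^{|n|}\lambda^{d-1},$$

*and every run $v',\pi'$ of the algorithm on a $d$-variant satisfies $|v_n'(o)-v_n(o)|\le W_{n,d}$, and also $\pi'_{n+1}(o)=\pi_{n+1}(o)$ unless $F_{n,d}$ occurs.*

Proof: We construct $W_{n,d}$ as a function of $G(o)$ not involving $r_o$. We write $W_{n,d}(i)$ and $F_{n,d}(i)$ for the same objects formed from $G(i)$. Put $W_{-1,d}=M\beta^d$, $W_{0,d}=0$, and

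$$F_{n,d}=\{|q_n(1)-q_n(2)|\le W_{n,d-1}(1)+W_{n,d-1}(2)\}.$$

Outside this event, a $d$-variant orders the two children in the same way. The reward $r_1$ has density $1/2$ and is independent of everything else in this formula. So $\mathbf P(F_{n,d})\le2\mathbf EW_{n,d-1}$.

For $n\ge0$, let $i_0,i_1,\dots$ be the path of $\pi_{n+1}$, and put

$$W_{n+1,d}=M\sum_{p<d}\beta^p\,\mathbf 1[F_{n,d-p}(i_p)]+M\beta^d+\beta^{m+1}W_{n,d-m-1}(i_{m+1}),$$

omitting the last term if $d\le m$. If the paths of the two runs first part at $i_p$, with $p<d$ and $p\le m$, then $F_{n,d-p}(i_p)$ occurs and the values at the root differ by at most $M\beta^p$. Otherwise the paths agree down to depth $\min(d,m+1)$, and one of the last two terms bounds the difference.

By Lemma 1(b), each $G(i_p)$ is distributed as $G(o)$. Taking expectations gives the asserted bound by induction, with $C=2M/(\lambda(1-\lambda))+M+1$. ■

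THEOREM 2. *For every $\varepsilon>0$ and $0<\theta\le1$ there is $\beta_0<1$ with the following property. For each $\beta\in[\beta_0,1)$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $m$ and $v_0\in R^N$ satisfy (2) and be fixed before $\Gamma_N$ is drawn, and let $T=\lfloor c\log N\rfloor$. Then, with probability at least $1-N^{-c}$, the run of algorithm B or B′ on $\Gamma_N$ has these properties:*

*(a) any two of the policies $\pi^*,\pi_1,\dots,\pi_T$ differ in at least $(\frac12-\varepsilon)N$ and at most $(\frac12+\varepsilon)N$ states;*

*(b) the cosine of the angle between any two of the vectors $v_\beta,v_1,\dots,v_T$ is at most $\varepsilon$ in absolute value.*

Proof: Take $\beta_0$ from Theorem 1 with $\varepsilon/2$. We unfold $\Gamma_N$ from a state $a$ as follows. The root is labelled $a$ and gets an independent dummy reward. A node labelled $b$ gets the sign $s_b$ and the starting value $v_0(b)$. Its $k$-th child is labelled $j(b,k)$ and gets the reward $r(b,k)$. Every run on $\Gamma_N$ lifts to a run on this tree.

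Unfold from two independent uniform states $a,a'$, and reveal the labels one at a time down to depth $d=\lfloor\frac14\log_2N\rfloor$. Until a label repeats, all revealed labels, signs and rewards are independent. There are fewer than $2^{d+2}$ nodes, so a repetition has probability at most $8N^{-1/2}$.

We can therefore couple the unfoldings with two independent tree games, whose starting values are distributed as $v_0(a)$. Outside an event of probability at most $8N^{-1/2}$, each unfolding is a $d$-variant of its tree game. Choose $c>0$ and $0<\alpha\le1/2$, depending only on $\beta$, such that $C^T\lambda^d\le N^{-\alpha}$ for large $N$.

Let $Y$ be one of the following functions on $S$:

$$\mathbf 1[\pi_p\ne\pi_n],\quad 0\le p<n\le T;\qquad\quad v_pv_n,\quad p,n\in\{-1,1,2,\dots,T\}.$$

It is bounded by $M^2$. Let $y$ be the mean of its counterpart at the root of the tree game. By Lemma 5, $Y(a)$ and $Y(a')$ are within $O(N^{-\alpha})$, in $L^1$, of two independent copies of that counterpart. Hence

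$$\mathbf E\Big(\frac1N\sum_{i\in S}Y(i)-y\Big)^2=\mathbf E\big[(Y(a)-y)(Y(a')-y)\big]=O(N^{-\alpha}),$$

with a constant depending only on $\beta$. By Chebyshev's inequality, all these averages are within $N^{-\alpha/4}$ of their tree values with probability $1-O(N^{-\alpha/2}\log^2N)$.

In the tree game, each $v_n(o)$ with $n\ne0$ has mean zero and variance at least $1/3$. So (a) and (b) follow from Theorem 1. Finally, we decrease $c$, if necessary, to make $c<\alpha/2$. ■

This limits any extension of the convergence theorem of [11] to typical games.

COROLLARY. *Fix $\beta$ close enough to 1. Apply to $\Gamma_N$ either algorithm B, from any starting point chosen in advance, or algorithm B′ with $v_0=0$ and $m\ge1/(1-\beta)$. There is $c=c(\beta)>0$ such that, with probability tending to 1 as $N\to\infty$, for all $1\le n\le c\log N$ the policy $\pi_n$ is wrong in at least 49 per cent of the states, and*

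$$\|v_n-v_\beta\|\ge\frac1{2\sqrt{1-\beta^2}} .$$

To see this, take $\varepsilon=1/100$ and $\theta=1$. By (b), the Euclidean distance from $v_n$ to $v_\beta$ is at least $\sqrt{1-\varepsilon^2}$ times the length of $v_\beta$. The proof above also shows that $N^{-1}\sum_iv_\beta(i)^2$ tends to $1/(3(1-\beta^2))$ in probability.

## 5. Algorithms A and A′: Comparison with Algorithm B

The *gap* $\gamma(i)$ of a state is the absolute difference of the two numbers $r(i,k)+\beta v_\beta(j(i,k))$, $k=1,2$. It is at most $M$. In this section the successors may be fixed arbitrarily; only the signs and rewards need be random.

The next lemma combines two known ideas. Each policy is optimal for exactly one assignment of signs; compare the outmap bijection of *Szabó and Welzl* [15]. Also, the rewards of unused actions do not affect the value of a policy, a fact exploited in [9].

LEMMA 6. *Almost surely all gaps are positive. For distinct states $i_1,\dots,i_R$ and positive numbers $\varepsilon_1,\dots,\varepsilon_R$,*

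$$\mathbf P(\gamma(i_l)\le\varepsilon_l\text{ for all }l)\le\varepsilon_1\cdots\varepsilon_R .$$

Proof: Let $v_\pi$ be the fixed point of $L_\pi$. Put $\Delta_\pi(i)=r(i,k)+\beta v_\pi(j(i,k))-v_\pi(i)$, where $k\ne\pi(i)$. These variables do not involve the signs. Given the rewards used by $\pi$, they are independent and have densities bounded by $1/2$. In particular, almost surely none of them vanishes.

The policy $\pi$ is optimal if and only if $s_i\Delta_\pi(i)\le0$ for all $i$, and then $\gamma=|\Delta_\pi|$. Given all the rewards, this has probability $2^{-N}$. The probability in question is therefore

$$\sum_\pi2^{-N}\,\mathbf P(|\Delta_\pi(i_l)|\le\varepsilon_l\text{ for all }l)\le\varepsilon_1\cdots\varepsilon_R .\qquad■$$

THEOREM 3. *Fix $0<\beta<1$ and consider $\Gamma_N$, $N\ge2$.*

*(a) For algorithm A′ with $v_0=0$ and any $m\le\infty$, the expected fraction of states in which $\pi_n$ is wrong is at most $M\beta^n$, for all $n\ge1$.*

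*(b) There is $C_1=C_1(\beta)$ such that, with probability at least $1-1/N$, algorithm A reaches $v_\beta$ from every starting point within $C_1\sqrt{\log N}$ iterations. If $\beta<1/3$, the same is true of algorithm B.*

Proof: We first recall the monotonicity argument of [16]. If $Uv_n\le v_n$, then $U_{g_{n+1}}^kv_n$ decreases with $k$. So in algorithms A and A′,

$$v_\beta\le Uv_{n+1}\le v_{n+1}\le Uv_n. \tag{12}$$

(a) Adding a constant to $v_0$ adds a constant to each iterate and preserves the greedy policies. We may thus start from the constant vector $1/(1-\beta)$, for which $Uv_0\le v_0$. By (12), $0\le v_{n-1}-v_\beta\le M\beta^{n-1}$. So $\pi_n$ can be wrong at $i$ only if $\gamma(i)\le M\beta^n$, and Lemma 6 applies.

(b) We use a local form of the action elimination argument of *Ye* [18] and of [7]. Let $0<\lambda<1$. Write $i\to i'$ if some walk of length $d\ge1$ leads from $i$ to $i'$ and $\gamma(i)\le\lambda^d\gamma(i')$. We show that long chains $i_R\to\dots\to i_0$ are unlikely, and that a long run produces one.

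The states of a chain are distinct, since their gaps increase strictly. If $d_l$ is the length of the walk from $i_l$ to $i_{l-1}$, then $\gamma(i_l)\le M\lambda^{d_1+\dots+d_l}$. Fix an integer $p$ with $\lambda^p\le1/4$, and let $R>p$.

The states of the chain are determined by $i_R,\dots,i_{R-p}$ and by the actions along the walks with $l\le R-p$. A walk of length $d_l$ can be chosen in $2^{d_l}$ ways, and $d_l$ occurs in the bounds on $R-l+1$ gaps. Discarding the other $d_l$ from those bounds and using Lemma 6, we find that such a chain exists with probability at most

$$N^{p+1}M^R\prod_{l=1}^{R-p}\ \sum_{d\ge1}(2\lambda^{R-l+1})^d\le N^{p+1}(4M)^R\lambda^{(R^2-p^2)/2}.$$

This is at most $1/N$ for a suitable $R=O(\sqrt{\log N})$.

Next, if $j_0,j_1,\dots$ is the path of a policy $\pi$, telescoping gives

$$v_\pi(j_0)-v_\beta(j_0)=-\sum_{d\ge0}\beta^ds_{j_d}\gamma(j_d)\,\mathbf 1[\pi(j_d)\ne\pi^*(j_d)]. \tag{13}$$

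For $n\ge1$, let $S_n$ be the set of states in which $\pi_n$ is wrong. In the case of algorithm A, include only the states of $P_2$. Let $\gamma_{n,d}(i)$ be the largest gap of a state of $S_n$ reachable from $i$ by a walk of length $d$, or zero if there is no such state.

In algorithm A we have $Uv_1\le v_1$, so (12) holds for $n\ge1$. Take $\lambda=\sqrt\beta$ and an integer $k$ with $\lambda^k\le1-\lambda$. For $i\in S_{n+k}$,

$$\gamma(i)\le(v_{n+k}-v_\beta)(i)\le(U^kv_n-U^kv_\beta)(i)\le\beta^k(v_n-v_\beta)(j)$$

for some $j$ reachable from $i$ in $k$ steps. Applying (13) to $g_n$ and a best reply to it, we get

$$\gamma(i)\le\sum_{d\ge k}\beta^d\gamma_{n,d}(i),\qquad\text{while}\quad\sum_{d\ge k}(\beta/\lambda)^d\le1 .$$

In algorithm B with $\beta<1/3$, take $\lambda=3\beta$ and $k=1$. If $i\in S_{n+1}$, then $\gamma(i)$ is at most $\beta$ times the sum of $|v_n-v_\beta|$ over the two successors of $i$. By (13),

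$$\gamma(i)\le2\sum_{d\ge1}\beta^d\gamma_{n,d}(i),\qquad\text{while}\quad2\sum_{d\ge1}(\beta/\lambda)^d=1 .$$

In either case it is impossible that $\lambda^d\gamma_{n,d}(i)<\gamma(i)$ for all $d\ge1$. Hence every $i\in S_{n+k}$ satisfies $i\to i'$ for some $i'\in S_n$. If no chain with $R$ links exists, then $S_{1+Rk}$ is empty. By (13), together with (12) in the case of algorithm A, this means that $v_{1+Rk}=v_\beta$. ■

## 6. Remarks

On $\Gamma_N$, algorithm B has at least two regimes. Under the condition $\beta<1/3$ of [11], it finds the exact solution in $O(\sqrt{\log N})$ iterations with high probability. For fixed $\beta$ near 1 and large $N$, it is still wrong in about half of the states when algorithm A has finished. The ranking observed in the experiments cited in Section 2 is thus reversed on these games.

The mechanism differs from that of the small counterexamples. By Theorem 2(a), the successive policies are as far from each other as from the optimum. A test for repeated policies would detect nothing during these iterations.

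The results have three limits. First, for finite games we control only $c\log N$ iterations; we do not prove that algorithm B never terminates on $\Gamma_N$. Second, the $\beta_0$ given by our proof is extremely close to 1, and we have not located the actual transition. Third, we do not cover algorithm B′ with $m$ fixed as $\beta\to1$, or games in which each action has many possible successors.
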